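\documentclass{llncs}

\usepackage{latexsym}
\usepackage{amssymb,amsmath}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproposition}{Proposition}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myexample}{Example}

\newcommand{\myqed}{\hfill\mbox{$\Box$}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Advice Complexity of Bounded Envy \\ in Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how much an online mechanism must be told about the future in order to be fair. Indivisible items arrive one by one, and each must be allocated at once to one of $n$ agents with additive utilities in $[0,1]$. We fix $n\geq 2$, let the number $m$ of items grow, and ask for guarantees that hold with certainty. Our main result is that bounded envy takes \emph{exactly} $\lceil\log_2 n!\rceil$ advice bits. With $n!$ advice values, envy-cycle elimination gives envy-freeness up to one item. With $n!-1$ values, \emph{every} mechanism has envy at least $m^{c}$ on some instance, for a very small $c>0$ that depends on $n$. Our second result is that a bounded shortfall from the proportional share takes exactly $\lceil\log_2 n\rceil$ bits. Our third result is that either guarantee together with Pareto efficiency takes $(1-o(1))\,m\log_2 n$ bits, almost as many as it takes to write down the allocation.
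\end{abstract}

\section{Introduction}\label{sec:intro}

Advice complexity measures the distance between online and offline decisions in bits \cite{boyar}. An \emph{oracle} sees the whole input and writes a short string, and an online algorithm may read this string when it makes its decisions. For example, a perfect matching with $n$ vertices on each side can be found online with $\lceil\log_2 n!\rceil$ bits and no fewer \cite{miyazaki}. Aleksandrov and Walsh \cite{aw} brought this measure to online fair division, where items such as donated food must be allocated as they arrive \cite{foodbank}. They studied how advice improves the matching size and the welfare. We study how much advice is needed for the fairness axioms themselves.

The gap between online and offline fairness is large. Offline, there is always an allocation that is \emph{envy-free up to one item} (EF1) \cite{lipton}, so envy is at most $1$ when utilities lie in $[0,1]$. Online, the least envy that can be guaranteed for $m$ items and a fixed number of agents is $m^{1/2\pm o(1)}$ \cite{benade}. For three or more agents, EF1 remains impossible even if the mechanism knows each agent's exact total utility \cite{neoh}. For EF1, the best earlier bounds that we know of are $O(\log m)$ advice bits for fixed $n$ (see the discussion in \cite{teh}) and a lower bound of $\Omega(n)$ bits, which follows from \cite{cohen}.

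Must the advice grow with the number of items? If not, how many bits are needed? Can we save some of them by accepting envy of a hundred items, or of $\log m$ items? Is proportionality cheaper than envy-freeness, and what does efficiency add to the cost?

\emph{Our contributions:} We answer these questions for every fixed $n\geq 2$ and all large $m$, when utilities are additive and lie in $[0,1]$ and every item must be allocated. We first observe that $n!$ advice values suffice for EF1, however many items arrive. This follows easily from the algorithm of Lipton et al.\ \cite{lipton}. Our main theorem shows that not one of these values can be spared. For any $K$ deterministic online mechanisms, there is a single instance on which all but $\lfloor K/n!\rfloor$ of them have envy at least $m^{1/2^{K+3}}$. Thus EF1, envy-freeness up to any fixed number of items, and polylogarithmic envy all take exactly $\lceil\log_2 n!\rceil$ bits. The theorem also gives the exact probability with which envy can be kept bounded using a fixed number of random bits. For proportionality, the threshold is $n$ advice values. With $n$ values, no agent falls more than $4n^3\ln(3n)$ short of their share. With $n-1$ values, the shortfall is polynomial in $m$. Finally, we show that adding Pareto efficiency to any of these guarantees raises the cost to $(1-o(1))\,m\log_2 n$ bits.

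Advice lower bounds are usually proved with a hard distribution over instances. No such distribution can force polynomial envy, because some randomized mechanism has envy $O(\sqrt{\log m})$ with high probability on every fixed instance \cite{halpern}. Our adversary instead plays against all $K$ mechanisms at once. It does as well as if it could add Gaussian noise to the utilities for each item \emph{after} the item has been allocated.

Section~\ref{sec:pre} gives the model. Section~\ref{sec:upper} presents the mechanisms and Section~\ref{sec:lower} the matching lower bounds. Section~\ref{sec:full} treats Pareto efficiency. We discuss related work and open questions in Section~\ref{sec:rel}.

\section{Preliminaries}\label{sec:pre}

{\bf Online fair division instance:} An \emph{instance} has agents $[n]=\{1,\ldots,n\}$ with $n\geq 2$, indivisible items $o_1,\ldots,o_m$, and a utility $u_{it}\in[0,1]$ of each agent $i$ for each item $o_t$. The utility $u_i(A)$ for a set $A$ of items is the sum over its members. In round $t$, the agents sincerely report their utilities for $o_t$, and the mechanism gives $o_t$ irrevocably to one of them.

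{\bf Fair division axioms:} For an allocation $(A_1,\ldots,A_n)$, let $W$ be the matrix with entries $W_{ij}=u_i(A_j)$. The \emph{envy} of the allocation is $\max_{i,j}(W_{ij}-W_{ii})$. The \emph{deficit} of agent $i$ is their shortfall from the proportional share,
\[
d_i=\frac1n\sum_{j}W_{ij}-W_{ii}.
\]
The deficit of the allocation is $\max_i d_i$, which is at most its envy. An allocation is \emph{EF$r$} if each agent's envy of each other agent disappears when at most $r$ items are removed from the envied bundle. Its envy is then at most $r$. An allocation is \emph{Pareto efficient} if no other allocation is at least as good for all agents and better for one. A quantity is \emph{bounded} if it has an upper bound that does not depend on $m$.

{\bf Mechanisms with advice:} A mechanism with $K$ \emph{advice values} is a list $M_1,\ldots,M_K$ of deterministic online mechanisms. The oracle sees the instance and names the one to be run. A mechanism that reads at most $b$ bits from an oracle tape is such a list with $K=2^b$.

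Our mechanisms in Section~\ref{sec:upper} do not know $m$. Our lower bounds allow the list to depend on $m$, and use only positive rational utilities. They also cover lists of randomized mechanisms whose guarantee must hold with probability one. Indeed, we can replace each member by the deterministic mechanism that always makes the first choice having positive probability given its earlier choices.

\begin{myexample}\label{exp:one} $(${\bf Online cut and choose}$)$
Let $n=2$. Keep two boxes and put each item into one that agent $1$ values least. One advice bit says which box agent $2$ will prefer at the end, and the items in that box go to agent $2$ as they arrive. The other items go to agent $1$. The result is EF1. \myqed
\end{myexample}

\section{Online Fair Division with Enough Advice}\label{sec:upper}

\subsection{Envy}\label{subsec:envyup}

Envy-cycle elimination \cite{lipton} processes items in any order. It fails to be online only because agents exchange whole bundles. Advice can tell us where each bundle ends up.

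\begin{myproposition}\label{prop:ef}
There is a mechanism with $n!$ advice values that always returns an EF1 allocation.
\end{myproposition}

\begin{proof}
Keep $n$ boxes and a tentative bijection between agents and boxes. When an item arrives, and as long as there is a cycle of agents each of whom strictly prefers the box of the next, reassign the boxes along the cycle. This terminates because the sum of the utilities increases. Some box is then envied by nobody. Put the item into the first such box. No agent's tentative utility ever decreases, so nobody envies any box once its last item is removed. The tentative allocation is therefore EF1.

This process uses no advice. For each bijection $\pi$ from boxes to agents, let $M_\pi$ simulate it and give each item placed in box $j$ to agent $\pi(j)$. The oracle names the final tentative bijection. \myqed
\end{proof}

\subsection{Proportionality}\label{subsec:propup}

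Suppose that $n$ mechanisms always give the current item to $n$ different agents. Then each agent's deficit is zero on average over the mechanisms. We need more, namely one mechanism that is good for all agents at once.

\begin{mytheorem}\label{thm:propup}
There is a mechanism with $n$ advice values whose deficit is always at most $4n^3\ln(3n)$.
\end{mytheorem}

\begin{proof}
We define $M_1,\ldots,M_n$ jointly, and each of them simulates the whole list. Let $d_{ik}$ be the current deficit of agent $i$ under $M_k$, let $\bar d_i=\frac1n\sum_k d_{ik}$, and let $\beta=1/(4n^3)$. Put
\[
Z_k=\sum_i e^{\beta d_{ik}},\qquad Z=\Big(\prod_k Z_k\Big)^{1/n},\qquad \bar Z=\sum_i e^{\beta\bar d_i}.
\]
We maintain $\bar Z\leq n$ and $Z\leq 3n$. Both hold initially. The second gives some $k$ with $Z_k\leq 3n$, which proves the theorem.

Let $p_{ik}=e^{\beta d_{ik}}/Z_k$ and $\bar p_i=(\prod_k p_{ik})^{1/n}=e^{\beta\bar d_i}/Z$, so that $\bar Z=Z\sum_i\bar p_i$. Let the next item have utilities $v_1,\ldots,v_n$, which we may assume are not all zero. Put $q_{ik}=p_{ik}v_i$ and $Q=\max_{i,k}q_{ik}$. Giving the item to agent $j$ adds $v_i(\frac1n-\delta_{ij})$ to the deficit of agent $i$, where $\delta_{ij}$ is the Kronecker delta. We have $e^x\leq 1+x+x^2$ for $|x|\leq 1$ and $\sum_i(\frac1n-\delta_{ij})^2\leq 1$. Hence, for any weights $p_i\geq 0$ with $p_iv_i\leq Q$,
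\begin{equation}\label{eq:step}
\sum_i p_i\,e^{\beta v_i(1/n-\delta_{ij})}\;\leq\;\sum_i p_i-\beta\Big(p_jv_j-\frac1n\sum_i p_iv_i-\beta Q\Big).
\end{equation}
For a permutation $\pi$, let $T(\pi)=\sum_k q_{\pi(k)k}$, and let $\bar T=\frac1n\sum_{i,k}q_{ik}$. To \emph{play} $\pi$ means that each $M_k$ gives the item to agent $\pi(k)$. This leaves every $\bar d_i$, and hence $\bar Z$, unchanged. We use the first of the following cases that applies.

\emph{Case 1: $T(\pi)\geq\bar T+n\beta Q$ for some $\pi$.} Play $\pi$. By (\ref{eq:step}) and $\ln(1+x)\leq x$, the sum $\sum_k\ln Z_k$ changes by at most $-\beta(T(\pi)-\bar T-n\beta Q)\leq 0$.

\emph{Case 2: $q_{ik}\geq Q/2$ for all $i,k$.} Play any permutation. We have $p_{ik}\geq p_{i1}/2$ for all $i,k$, so $\sum_i\bar p_i\geq 1/2$. Thus $Z\leq 2\bar Z\leq 2n$ before the round, and $Z\leq 2ne^\beta\leq 3n$ after it.

\emph{Case 3: otherwise.} The $n$ cyclic shifts of any permutation have average value $\bar T$. As Case 1 fails, every $T(\pi)$ lies between $\bar T-(n-1)n\beta Q$ and $\bar T+n\beta Q$. This interval has length $Q/(4n)$. Fix $k\neq l$. Comparing permutations that differ by swapping their values at $k$ and $l$, we see that the $n$ numbers $q_{ik}-q_{il}=v_i(p_{ik}-p_{il})$ are within $Q/(4n)$ of each other. One of them is non-negative and one is non-positive, because $\sum_i(p_{ik}-p_{il})=0$. Therefore $|q_{ik}-q_{il}|\leq Q/(4n)$ for all $i,k,l$.

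Let $j$ be a row of $(q_{ik})$ that contains $Q$. All its entries are at least $(1-\frac1{4n})Q$. As Case 2 fails, some row has all its entries at most $(\frac12+\frac1{4n})Q$. The geometric means $\bar p_iv_i$ of these rows obey the same bounds. So, for the weights $p_i=p_{ik}$ with any $k$, and also for $p_i=\bar p_i$,
\[
p_jv_j-\frac1n\sum_i p_iv_i\;\geq\;\Big(1-\frac1{4n}\Big)Q-\frac1n\Big(n-\frac12+\frac1{4n}\Big)Q\;=\;\frac{n-1}{4n^2}\,Q\;\geq\;\beta Q.
\]
Let every mechanism give the item to $j$. By (\ref{eq:step}), neither $\bar Z$ nor any $Z_k$ increases. \myqed
\end{proof}

\section{Online Fair Division with Too Little Advice}\label{sec:lower}

We next show that both mechanisms of Section~\ref{sec:upper} use as few advice values as possible. The two proofs share a schedule for the adversary. We then treat proportionality first because it is simpler.

\subsection{The Adversary}\label{subsec:game}

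Fix deterministic mechanisms $M_1,\ldots,M_K$. In each round, the adversary presents an item and observes the \emph{response} $J=(j_1,\ldots,j_K)\in[n]^K$, where $j_k$ receives the item under $M_k$. Since the mechanisms are deterministic, this game produces one fixed instance. \emph{Unfairness} means deficit in Section~\ref{subsec:proplow} and envy in Section~\ref{subsec:envylow}. During the game we count utility in halves, so the adversary may use utilities in $(0,2]$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and $K$, and $m$ is sufficiently large in terms of $n$ and $K$. Put
\[
R=m^{1/(2^{K+3}-4)},\qquad H_s=R^{\,2^{s+2}-4},\qquad \omega_s=\frac1{R^3H_s^2}=\frac{R}{H_{s+1}}\qquad(s\geq 1).
\]
In particular, $H_s\geq R^4$ and $H_{K+1}=m$.

Initially all mechanisms are \emph{active}, and a \emph{clock} $\theta$ is at $0$. Let $s$ always denote the current number of active mechanisms. Before each round, as long as some active mechanism has unfairness at least $H_s$, the adversary \emph{retires} one such mechanism. Each round then advances $\theta$ by $\omega_s$. The game stops, at the latest, when no mechanism is active or $\theta\geq n$. Retiring a mechanism speeds up the clock so much that this mechanism has no time to recover.

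\begin{mylemma}\label{lem:game}
The game has at most $m$ rounds, and every retired mechanism ends it with unfairness at least $R$. The instance can be completed to exactly $m$ items so that every mechanism with unfairness $\Omega(R)$ at the end of the game has unfairness at least $m^{1/2^{K+3}}$ in the original units.
\end{mylemma}

\begin{proof}
The clock never exceeds $n+1$, so there are at most $(n+1)/\omega_K=(n+1)m/R\leq m$ rounds. Suppose a mechanism is retired while $s$ are active. If $s=1$, the game stops. Otherwise at most $(n+1)/\omega_{s-1}=(n+1)H_s/R$ rounds remain. Each changes its unfairness by at most $2$, so this ends at least $H_s(1-2(n+1)/R)\geq R$. Complete the instance with items that everyone values at $1/m$. These change any unfairness by $O(1)$, and $R/m^{1/2^{K+3}}\to\infty$. \myqed
\end{proof}

In each round we shall specify real utilities. For every possible response, we bound the new value of a potential by evaluating a function that is continuous in these utilities. There are finitely many responses. The adversary can therefore round irrational utilities down to rational ones at an arbitrarily small cost in the potential. We do this without further mention.

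\subsection{Proportionality}\label{subsec:proplow}

The adversary assigns a weight $\lambda_i$ to each agent $i$ and presents an item with utilities $1/\lambda_i$. No response changes the weighted sum of deficits of any mechanism. The adversary then makes progress by adjusting the weights.

\begin{mytheorem}\label{thm:proplow}
Let $1\leq K<n$, and let $m$ be sufficiently large in terms of $n$. For any $K$ deterministic online mechanisms, there is an instance with $m$ items on which all of them have deficit at least $m^{1/2^{K+3}}$.
\end{mytheorem}

\begin{proof}
Let $d^k\in\mathbb{R}^n$ be the vector of deficits under $M_k$, and define
\[
\Phi=\min_{\lambda\in\mathbb{R}^n}\Big[\sum_{k\text{ active}}e^{-\lambda\cdot d^k/R}+4K\|\lambda-\one\|^2\Big].
\]
Initially $\Phi=K$, and retiring a mechanism does not increase $\Phi$. Suppose that $\Phi\leq K$ at the start of a round. Let $\lambda$ be a minimizer and let $H=H_s$. Then $\lambda\in[\frac12,\frac32]^n$. For active $k$, we have $\lambda\cdot d^k\geq-R\ln K$ and $d^k_i<H$ for all $i$. Hence $|d^k_i|=O(H)$.

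If the sum of the exponentials at $\lambda$ is less than $\frac12$, the adversary stops. Every active mechanism then has $\lambda\cdot d^k>R\ln 2$, and so has deficit $\Omega(R)$.

Otherwise the adversary presents an item with utilities $1/\lambda_i$. This leaves each $\lambda\cdot d^k$ unchanged. Since $K<n$, some agent $\ell$ receives the item under no mechanism, and every $d^k_\ell$ grows by $1/(n\lambda_\ell)\geq 2/(3n)$. The derivative of the bracket with respect to $\lambda_\ell$ was zero before the round, so it is now at most $-1/(3nR)$. Increase $\lambda_\ell$ by $H^{-2}$. Along the way, the second derivative is $O(H^2/R^2)$. Thus $\Phi$ falls by at least
\[
\frac1{3nRH^2}-O\Big(\frac1{R^2H^2}\Big)\;>\;K\omega_s .
\]
It follows that $0\leq\Phi\leq K(1-\theta)$ throughout, so the clock never reaches $n$. The game ends with every mechanism retired or having deficit $\Omega(R)$. Now apply Lemma~\ref{lem:game}. \myqed
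\end{proof}

\subsection{Envy}\label{subsec:envylow}

\begin{mytheorem}\label{thm:main}
Let $n\geq 2$ and $K\geq 1$, and let $m$ be sufficiently large in terms of $n$ and $K$. For any $K$ deterministic online mechanisms, there is an instance with $m$ items on which all but at most $\lfloor K/n!\rfloor$ of them have envy at least $m^{1/2^{K+3}}$.
\end{mytheorem}

For a real $n\times n$ matrix $Y$, let
\[
D(Y)=\max_{\pi}\sum_i\big(Y_{i\pi(i)}-Y_{ii}\big)\;\geq 0,
\]
where $\pi$ ranges over all permutations. Write $\Lambda$ for the diagonal matrix of the weights $\lambda$. If permuting the bundles would greatly increase the weighted welfare, that is, if $D(\Lambda W)$ is large, then some agent has large envy. For a matrix of independent standard Gaussians, $D$ is zero with probability $1/n!$. So we would like to add Gaussian noise to each item after it has been allocated. The mechanisms, however, see the utilities first. With $K\geq n$, they can also cancel each other's effect on the derivative that we used for Theorem~\ref{thm:proplow}.

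Our potential is essentially the expected number of mechanisms that would have small envy if some amount of noise were still to come. We lower this amount a little in each round. That is harmful only where the potential is concave in the direction of the response. A small perturbation ensures that the potential has a non-zero slope in every such direction, and adjusting the weights turns this slope into a gain that pays for the harm.

{\bf The value of one mechanism:} A \emph{shift} adds a constant to one row or one column of a matrix. Let $\widehat Y$ be the orthogonal projection of $Y$ onto the matrices whose row and column sums are zero. It is obtained from $Y$ by shifts, and shifts change neither $\widehat Y$ nor $D(Y)$. The function $D$ is subadditive and positively homogeneous. For $\tau\in(0,\infty)^n$, let $G_\tau$ be a matrix of independent centred Gaussians in which the entries of column $j$ have variance $\tau_j$. For $G_{\one}$, the best permutation is almost surely unique, and it is uniformly distributed by symmetry. Hence $\Pr[D(G_{\one})=0]=1/n!$. We can therefore choose, in this order, constants $\gamma\in(0,1)$, $\varepsilon>0$ and $\mu\in(0,\frac13]$ such that
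\begin{gather}
K\big(1/n!+3\gamma\big)<\big(\lfloor K/n!\rfloor+1\big)(1-\gamma),\label{eq:gamma}\\
\Pr[D(G_{\one})\leq 2\varepsilon]\leq 1/n!+\gamma,\label{eq:eps}\\
\Pr[D(G_\tau)>\varepsilon]\leq\gamma\quad\text{for all }\tau\in(0,3\mu]^n.\label{eq:mu}
\end{gather}
With $\|\cdot\|$ the Euclidean norm, define
\[
V(Y,\tau)=\Pr\big[D(Y+G_\tau)\leq 2\varepsilon\big]+\frac{\gamma}{2n^2}\,\mathbb{E}\big\|\widehat Y+\widehat{G}_\tau\big\|^2 .
\]

\begin{mylemma}\label{lem:value}
The function $V$ is smooth and is unchanged by shifts of $Y$. For all $Y$ and all $\tau\in[\mu,2]^n$, the following hold.
\begin{enumerate}
\item[(a)] The partial derivatives of $V$ of orders two and three in $(Y,\tau)$ are $O(1)$.
\item[(b)] $\partial V/\partial\tau_j=\frac12\sum_i\partial^2V/\partial Y_{ij}^2$ for each $j$.
\item[(c)] $V(Y,\tau)\geq\gamma\|\widehat Y\|^2/(2n^2)$.
\item[(d)] $V(0,(1+2\mu)\one)\leq 1/n!+2\gamma$.
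\item[(e)] If $\tau\in[\mu,3\mu]^n$ and $D(Y)\leq\varepsilon$, then $V(Y,\tau)\geq 1-\gamma$.
\end{enumerate}
\end{mylemma}

\begin{proof}
The first term of $V$ is an indicator function convolved with the density of $G_\tau$. Each of its derivatives is bounded by the $L^1$ norm of the same derivative of this density, which is bounded for $\tau\in[\mu,2]^n$. The second term is $\gamma\|\widehat Y\|^2/(2n^2)$ plus a non-negative linear function of $\tau$. This gives (a) and (c). Both terms are Gaussian averages of functions of polynomial growth, and (b) is the heat equation for the Gaussian density. Part (d) follows from (\ref{eq:eps}), the homogeneity of $D$, and $\mathbb{E}\|\widehat G_\tau\|^2\leq\mathbb{E}\|G_\tau\|^2\leq 2n^2$. Part (e) follows from (\ref{eq:mu}) and the subadditivity of $D$. \myqed
\end{proof}

{\bf The potential:} Let $W^k$ be the current matrix $W$ of mechanism $M_k$. For each agent $i$ and each \emph{possible} response $J=(j_1,\ldots,j_K)$, let $S_{i,J}$ be the $K$-tuple of matrices whose $k$-th member $S^k_{i,J}$ has a $1$ in cell $(i,j_k)$ and zeros elsewhere. For weights $\lambda\in\mathbb{R}^n$ with $\lambda_1=1$, and a sign $\sigma_{i,J}\in\{-1,1\}$ for each pair $(i,J)$, put
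\[
Y^k(\lambda,\sigma)=\frac1R\Big(\Lambda W^k+\sum_{i,J}\sigma_{i,J}\,S^k_{i,J}\Big).
\]
The entries of the sum are at most $n^K=O(1)$ in absolute value. Each mechanism also has a vector $\tau^k$, which is initially $(1+2\mu)\one$. Let $L=4(K+1)$ and
\begin{gather*}
F(Y,\tau)=\sum_{k\text{ active}}V(Y^k,\tau^k),\\
\Psi=\min_{\lambda,\sigma}\Big[F\big(Y(\lambda,\sigma),\tau\big)+L\|\lambda-\one\|^2\Big].
\end{gather*}
The minimum exists because $F$ is continuous and non-negative.

In each round, the adversary takes a minimizer $(\lambda,\sigma)$ and presents an item with utilities $1/\lambda_i$. On seeing the response $J$, it lowers $\tau^k_{j_k}$ by $\omega_s$ for each active $k$. It continues until no mechanism is active or $\theta\geq n$. Call a round \emph{regular} if, at its start, $\Psi\leq K+1$ and $\tau^k\in[\mu,2]^n$ for all active $k$.

\begin{mylemma}\label{lem:state}
Suppose that the current round and all earlier rounds are regular. Then $\lambda\in[\frac12,\frac32]^n$, so the item is admissible. Moreover, for every active $k$ and all $i,j$:
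\begin{enumerate}
\item[(a)] at the start of the round, $|W^k_{ij}-W^k_{ii}|=O(H_s)$;
\item[(b)] after the round, whatever the response, $\tau^k_j=1+2\mu-\theta/n+O(1/R)$, and hence $\tau^k_j\in[\mu,2]$.
\end{enumerate}
\end{mylemma}

\begin{proof}
The bound on $\lambda$ follows from $L\|\lambda-\one\|^2\leq K+1$. By Lemma~\ref{lem:value}(c), we have $\|\widehat{Y^k}\|=O(1)$ at the minimizer. Shifts do not change $Y^k_{ij}+Y^k_{ji}-Y^k_{ii}-Y^k_{jj}$, so this quantity is $O(1)$ in absolute value. Hence
\[
\big|\lambda_i(W^k_{ij}-W^k_{ii})+\lambda_j(W^k_{ji}-W^k_{jj})\big|=O(R).
\]
Both differences are less than $H_s$ because $M_k$ is active. This gives (a).

As $\lambda_1=1$, agent $1$ has utility $1$ for every item, so $W^k_{1j}$ is the number of items held by agent $j$. The rounds so far in which exactly $s'$ mechanisms were active are consecutive. Apply (a) to the first and the last of them. It follows that the numbers of items that $M_k$ gave to different agents in these rounds differ by $O(H_{s'})$. So the coordinates of $\tau^k$ differ by $O(\sum_{s'=1}^K\omega_{s'}H_{s'})=O(1/R)$. Their average is $1+2\mu-\theta/n$, and $0\leq\theta\leq n+1/R$. This gives (b). \myqed
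\end{proof}

The next lemma is the main step.

\begin{mylemma}\label{lem:round}
Under the assumptions of Lemma~\ref{lem:state}, and whatever the response, the round increases $\Psi$ by at most $O(\omega_s/R)$.
\end{mylemma}

\begin{proof}
Write $H=H_s$ and $\omega=\omega_s$. Let $(\lambda,\sigma)$ be the minimizer used by the adversary. The symbols $W^k$, $Y=Y(\lambda,\sigma)$, $\tau$ and $\Psi$ refer to the start of the round, and $\tau'$ and $\Psi'$ refer to its end. Let $J$ be the response and write $S_i=S_{i,J}$. Let $g_i$ and $h_i$ be the first and second derivatives of $F(\cdot,\tau)$ at $Y$ in the direction $S_i$. As $F$ is a sum over the mechanisms, Lemma~\ref{lem:value}(b) gives
\begin{equation}\label{eq:heat}
\sum_{k\text{ active}}\frac{\partial V}{\partial\tau_{j_k}}(Y^k,\tau^k)=\frac12\sum_i h_i .
\end{equation}

\emph{Concavity forces a slope.} Reversing the sign $\sigma_{i,J}$ moves $Y$ by $2S_i/R$ or by $-2S_i/R$. By minimality, this does not decrease $F$. Taylor's theorem and Lemma~\ref{lem:value}(a) give $0\leq 2|g_i|/R+2h_i/R^2+O(R^{-3})$, that is,
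\[
-h_i\leq R|g_i|+O(1/R).
\]
Adding a multiple of $\sum_iS_i$ shifts one column of each matrix, so $\sum_ig_i=0$. Choose $\ell\in\{2,\ldots,n\}$ with $|g_\ell|$ largest. Then $\sum_i|g_i|\leq 2n|g_\ell|$, and so
\begin{equation}\label{eq:slope}
-\frac12\sum_ih_i\leq nR|g_\ell|+O(1/R).
\end{equation}

\emph{A slope gives a gain.} Let $\kappa=-nR\omega\,\mathrm{sgn}(g_\ell)$. Obtain $\lambda'$ from $\lambda$ by multiplying $\lambda_\ell$ by $1+R\kappa$. Let $P^k$ be the matrix with $P^k_{\ell j}=\lambda_\ell(W^k_{\ell j}-W^k_{\ell\ell})$ and zeros outside row $\ell$. By Lemma~\ref{lem:state}(a), $\|P^k\|=O(H)$ for active $k$.

We evaluate the new potential at $(\lambda',\sigma)$. On the old items, changing $\lambda$ to $\lambda'$ adds $\kappa P$ to $Y$, up to shifts. Under $\lambda'$, the new item has weighted utility $1+R\kappa$ for agent $\ell$ and $1$ for everyone else. Up to shifts, it therefore adds $\kappa S_\ell$. Hence
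\begin{equation}\label{eq:new}
\Psi'\leq F(Y+\kappa P+\kappa S_\ell,\tau')+L\|\lambda'-\one\|^2 .
\end{equation}
Expand the right-hand side around $(Y,\tau,\lambda)$. The first-order terms that come from $\kappa P$ and from $\lambda'-\lambda$ sum to zero. Indeed, together they are the first-order change of the \emph{old} objective when $\lambda$ moves to $\lambda'$, and $\lambda$ minimizes that objective. The other first-order terms are $\kappa g_\ell$ and, by (\ref{eq:heat}), $-\frac\omega2\sum_ih_i$. By Lemma~\ref{lem:value}(a) and $R\leq H$, the remainder is $O((|\kappa|H+\omega)^2)=O(R^2H^2\omega^2)=O(\omega/R)$. Using (\ref{eq:slope}), we conclude from (\ref{eq:new}) that
\[
\Psi'-\Psi\;\leq\;-nR\omega|g_\ell|-\frac\omega2\sum_ih_i+O(\omega/R)\;\leq\;O(\omega/R),
\]
as claimed. \myqed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Initially $W^k=0$. Taking $\lambda=\one$ and any $\sigma$ gives $\|Y^k\|=O(1/R)$. By Lemma~\ref{lem:value}(d) and continuity, $\Psi\leq K(1/n!+2\gamma)+o(1)$ as $R\to\infty$. Retiring a mechanism removes a non-negative term and does not increase $\Psi$. The values $\omega_s$ sum to at most $n+1$ over all rounds. So, by Lemma~\ref{lem:round}, any initial sequence of regular rounds increases $\Psi$ by at most $O(1/R)$. After any such sequence,
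\begin{equation}\label{eq:final}
\Psi\leq K(1/n!+3\gamma),
\end{equation}
which is less than $K+1$ by (\ref{eq:gamma}). Together with Lemma~\ref{lem:state}(b), this shows by induction that all rounds are regular. Thus (\ref{eq:final}) holds at the end of the game.

If no mechanism is then active, we are done by Lemma~\ref{lem:game}. Otherwise $\theta\geq n$, so $\tau^k\in[\mu,3\mu]^n$ for all active $k$ by Lemma~\ref{lem:state}(b). Let $(\lambda,\sigma)$ be a final minimizer. As before, $\lambda\in[\frac12,\frac32]^n$. By Lemma~\ref{lem:value}(e), (\ref{eq:gamma}) and (\ref{eq:final}), at most $\lfloor K/n!\rfloor$ active mechanisms have $D(Y^k(\lambda,\sigma))\leq\varepsilon$. For every other active $k$, some permutation $\pi$ satisfies
\[
\sum_i\lambda_i\big(W^k_{i\pi(i)}-W^k_{ii}\big)\geq\varepsilon R-O(1),
\]
so $M_k$ has envy $\Omega(R)$. Lemma~\ref{lem:game} completes the proof. \myqed
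\end{proof}

For $K<n!$, no mechanism on the list escapes. Combining this with Proposition~\ref{prop:ef}, and Theorem~\ref{thm:propup} with Theorem~\ref{thm:proplow}, gives both thresholds.

\begin{mycorollary}\label{cor:bits}
Fix $n\geq 2$. Exactly $n!$ advice values, and so exactly $\lceil\log_2n!\rceil$ advice bits, are necessary and sufficient to guarantee any one of the following for all $m$: EF$r$ for a fixed $r\geq 1$, bounded envy, or envy $m^{o(1)}$. Exactly $n$ values, and so exactly $\lceil\log_2n\rceil$ bits, are necessary and sufficient for bounded deficit, and also for deficit $m^{o(1)}$.
\end{mycorollary}

For larger $K$, Theorem~\ref{thm:main} tells us what a fixed number of random bits can add. Without advice, they cannot keep envy bounded with probability above $1/n!$.

\begin{mycorollary}\label{cor:random}
Fix $n\geq 2$ and integers $1\leq K\leq n!$, $\rho\geq 0$ and $r\geq 1$. Consider mechanisms with $\rho$ fair random bits and $K$ advice values, where the oracle sees the random bits. The largest probability with which envy at most $r$ can be guaranteed on every instance is $2^{-\rho}\lfloor 2^\rho K/n!\rfloor$. The same holds for EF$r$.
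\end{mycorollary}

\begin{proof}
Such a mechanism is a list of $2^\rho K$ deterministic ones. By Theorem~\ref{thm:main}, on some instance at most $\lfloor 2^\rho K/n!\rfloor$ random strings admit successful advice. Conversely, number the mechanisms of Proposition~\ref{prop:ef} modulo $n!$. On random string $x\in\{0,\ldots,2^\rho-1\}$, offer the oracle those numbered $xK,\ldots,xK+K-1$. Each of them is offered on at least $\lfloor 2^\rho K/n!\rfloor$ strings. \myqed
\end{proof}

\section{Online Fair Division with Full Advice}\label{sec:full}

With $\lceil m\log_2n\rceil$ bits, the oracle can dictate any allocation. In particular, it can dictate one that is both EF1 and Pareto efficient \cite{caragiannis}. We show that almost all of these bits are needed, even for a much weaker fairness guarantee.

\begin{mytheorem}\label{thm:pareto}
Fix $n\geq 2$ and let $0\leq r=r(m)=o(m)$. A mechanism that returns a Pareto efficient allocation with deficit at most $r$ on every instance with $m$ items needs $(1-o(1))\,m\log_2n$ advice bits.
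\end{mytheorem}

\begin{proof}
Consider the words $w\in[n]^m$ in which each agent occurs $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$ times. There are at least $n^m/(m+1)^n$ of them. Given $w$, let $\chi_{it}=1$ if $w_t=i$ and $\chi_{it}=-1$ otherwise, and put
\[
u_{it}=1-\frac1{2m}\Big(1+\sum_{1\leq s<t}2^{-s}\chi_{is}\Big)\;\in\;\Big(1-\frac1m,\,1\Big).
\]
For $t<t'$, the difference $u_{it}-u_{it'}$ has the sign of $\chi_{it}$. So agent $i$ strictly prefers every item $o_t$ with $w_t=i$ to every item $o_t$ with $w_t\neq i$.

Take a Pareto efficient allocation with deficit at most $r$. Say that $o_t$ is \emph{misplaced} if it goes to an agent $j\neq w_t$, and in that case draw an arc from $w_t$ to $j$. Returning the items along a directed cycle would benefit everyone on the cycle. So there is no cycle, and we can order the agents so that all arcs go forward.

Agent $i$ receives at least $u_i(A_i)\geq(m-1)/n-r$ items and occurs at most $m/n+1$ times in $w$. Hence their out-degree exceeds their in-degree by at most $r+2$. No arc enters a prefix of the order, so at most $n(r+2)$ arcs leave it. Every arc leaves some prefix. Therefore at most $n^2(r+2)=o(m)$ items are misplaced.

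The utilities for $o_t$ depend only on $w_1,\ldots,w_{t-1}$. Given a deterministic mechanism, we can thus reconstruct $w$ round by round from the positions of the misplaced items and the letters of $w$ at these positions. One advice value therefore serves at most $\sum_{l\leq n^2(r+2)}\binom ml n^l=2^{o(m)}$ words, and $n^m2^{-o(m)}$ values are needed. \myqed
\end{proof}

We summarize our results in Table~\ref{tab:one}.

\begin{table}[h]
\centering
\caption{Advice needed for fixed $n\geq 2$, growing $m$, and additive utilities in $[0,1]$.}
\label{tab:one}
\begin{tabular}{|l|c|c|}
\hline
{\bf Guarantee} & {\bf Advice values} & {\bf Advice bits} \\ \hline
bounded deficit & $n$ & $\lceil\log_2n\rceil$ \\
bounded envy, or EF$r$ for fixed $r\geq 1$ & $n!$ & $\lceil\log_2n!\rceil$ \\
any of these with Pareto efficiency & $n^{(1-o(1))m}$ & $(1-o(1))\,m\log_2n$ \\ \hline
\end{tabular}
\end{table}

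\section{Related Work and Conclusions}\label{sec:rel}

We found the exact amount of advice needed for bounded envy and for bounded deficit. The number $\lceil\log_2n!\rceil$ also appears in \cite{aw,miyazaki}, where it describes the recipients of $n$ items. Here it describes the recipients of $n$ bundles of any size, and it remains necessary when the allocation need only be roughly fair.

The closest earlier lower bound is that of Benad\`e et al.\ \cite{benade}. It is the case $K=1$ of Theorem~\ref{thm:main}, with a much better exponent. Cohen, Teh and Wooldridge \cite{cohen} show that a randomized mechanism achieves EF1 with probability at most $e^{-\Omega(n)}$ on some instance with only $O(n)$ items. Since advice can be guessed, this implies the $\Omega(n)$ bound mentioned in Section~\ref{sec:intro}. Teh \cite{teh} reviews recent work on the information needed for EF1, including the $O(\log m)$ upper bound. Such a bound also follows from the existence of connected EF1 allocations \cite{igarashi}. Zeng and Psomas \cite{zeng} show that fairness and efficiency conflict online, and Theorem~\ref{thm:pareto} measures this conflict in bits.

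Several of our tools come from earlier work. The algorithm behind Proposition~\ref{prop:ef} is due to Lipton et al.\ \cite{lipton}. Presenting an item that leaves the current weighted sum unchanged is the analogue of playing an orthogonal vector in Spencer's balancing game \cite{spencer}, where exponential potentials like those in Theorem~\ref{thm:propup} are also standard. The link between envy and welfare-maximizing permutations of bundles is known from fair division with subsidies \cite{shah}. Solutions of the heat equation have been used as potentials in online prediction \cite{kobzar}. The counting in Theorem~\ref{thm:pareto} is a string guessing argument \cite{guessing}. To our knowledge, the use of signs and weights in Lemma~\ref{lem:round} to imitate noise against many mechanisms at once is new.

Some questions remain. Our exponent $1/2^{K+3}$ is very small, and our lower bounds need very many items. We do not know the true growth rate of envy for $1<K<n!$, or the least $m$ at which $n!$ values become necessary. For proportionality up to one item, our results place the threshold only between $n$ and $n!$. Finally, we assumed sincere agents and exact efficiency. It would be interesting to know how much advice is needed for strategy-proofness, or for approximate Pareto efficiency, together with bounded envy.

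\begin{thebibliography}{99}

\bibitem{foodbank}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: analysing a food bank problem. In: IJCAI (2015)

\bibitem{aw}
Aleksandrov, M., Walsh, T.: Most competitive mechanisms in online fair division. arXiv:2006.15909 (2020)

\bibitem{benade}
Benad\`e, G., Kazachkov, A.M., Procaccia, A.D., Psomas, C.A.: How to make envy vanish over time. In: EC (2018)

\bibitem{guessing}
B\"ockenhauer, H.J., Hromkovi\v{c}, J., Komm, D., Krug, S., Smula, J., Sprock, A.: The string guessing problem as a method to prove lower bounds on the advice complexity. Theoretical Computer Science 554 (2014)

\bibitem{boyar}
Boyar, J., Favrholdt, L.M., Kudahl, C., Larsen, K.S., Mikkelsen, J.W.: Online algorithms with advice: a survey. ACM Computing Surveys 50(2) (2017)

\bibitem{caragiannis}
Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. ACM Transactions on Economics and Computation 7(3) (2019)

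\bibitem{cohen}
Cohen, S., Teh, N., Wooldridge, M.: Online fair division under an oblivious adversary. arXiv:2609.28333 (2026)

\bibitem{halpern}
Halpern, D., Psomas, A., Verma, P., Xie, D.: Online envy minimization and multicolor discrepancy: equivalences and separations. arXiv:2502.14624 (2025)

\bibitem{shah}
Halpern, D., Shah, N.: Fair division with subsidy. In: SAGT (2019)

\bibitem{igarashi}
Igarashi, A.: How to cut a discrete cake fairly. In: AAAI (2023)

\bibitem{kobzar}
Kobzar, V.A., Kohn, R.V., Wang, Z.: New potential-based bounds for prediction with expert advice. In: COLT (2020)

\bibitem{lipton}
Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: EC (2004)

\bibitem{miyazaki}
Miyazaki, S.: On the advice complexity of online bipartite matching and online stable marriage. Information Processing Letters 114(12) (2014)

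\bibitem{neoh}
Neoh, T.Y., Peters, J., Teh, N.: Online fair division with additional information. arXiv:2505.24503 (2025)

\bibitem{spencer}
Spencer, J.: Balancing games. Journal of Combinatorial Theory, Series B 23(1) (1977)

\bibitem{teh}
Teh, N.: Online fair division of mixed manna with predictions. arXiv:2612.48210

\bibitem{zeng}
Zeng, D., Psomas, A.: Fairness-efficiency tradeoffs in dynamic fair division. In: EC (2020)

\end{thebibliography}

\end{document}
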